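# The Minimax Rate of Online Multi-Task Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well $n$ classification tasks can be learned when they arrive in arbitrary order with $m$ samples each. For every model of task relatedness we construct an algorithm whose average regret in true risk is of order

$$\sqrt{\frac{\tau\, d_n}{nm}}+\frac{d_n}{nm}.$$

Here $\tau$ is the best average risk in the model, which the algorithm need not know, and $d_n$ is a combinatorial dimension of the model. The bound holds with high probability and contains no logarithmic factors.

A matching lower bound holds for every family of hypothesis spaces, under a mild condition that is needed only at prescribed noise levels. This covers shared predictors, shared representations and unknown task clusters. In particular, we identify exactly when a bounded number of samples per task suffices for vanishing regret, and what regret remains otherwise.

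## 1. Introduction

The promise of multi-task learning is that many small datasets can substitute for one large dataset. Typical guarantees for sequential tasks do not deliver this. They have the form $O(1/\sqrt n+1/\sqrt m)$, so both the number of tasks and their size must grow (Alquier et al., 2017).

The MTLAB algorithm (Anonymous, n.d.) showed that more is possible. By learning across task boundaries, it obtains an average regret of order $1/\sqrt{nm}$ in true risk, for any sequence of tasks. Its competitor, however, is a single predictor with finite KL-divergence from a prior. This leaves the underlying question open: for which kinds of relatedness do the samples of different tasks add up, and how much are they worth?

In this work we answer that question for binary classification. Our first contribution is a regret bound for arbitrary relatedness models. It rests on a deterministic leave-one-out inequality for sequences of datasets. Its two extreme cases, one dataset and one example per dataset, are the optimal noise-dependent bounds of statistical learning (Mathiasen et al., 2026) and of online learning (Filmus et al., 2023). Our proof uses neither result.

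Our second contribution is a lower bound for each individual family of hypothesis spaces, which determines the minimax regret up to universal constants. Our third is a description of the limit of many tasks. Every family has an integer $\rho$ that counts the dimensions that must be learned anew in each task, and the regret levels off at order $\sqrt{\rho/m}$.

## 2. Multi-task learning of arbitrary task sequences

The labels are binary, and the input set $\mathcal X$ is countable to avoid questions of measurability. The tasks are distributions $D_1,\dots,D_n$ on $\mathcal X\times\{0,1\}$, fixed before any data is drawn. Random tasks are covered by conditioning.

At step $t$ the learner receives a sample $S_t\sim D_t^m$, independent of the earlier ones, and outputs a randomized predictor $\hat Q_t:\mathcal X\to[0,1]$. The risk of a predictor $Q$ is $\mathrm{er}_t(Q)=\mathbb E_{(x,y)\sim D_t}|Q(x)-y|$.

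A *relatedness model* is a nonempty set $\mathcal F$ of sequences $f=(f_1,\dots,f_n)$ of binary classifiers. The regret is

$$\mathcal R_n=\sum_{t=1}^n \mathrm{er}_t(\hat Q_t)-L^*,\qquad L^*=\inf_{f\in\mathcal F}\sum_{t=1}^n \mathrm{er}_t(f_t).$$

The main example is a family $\mathbb H$ of nonempty hypothesis spaces (Baxter, 2000), for which $\mathcal F=\bigcup_{H\in\mathbb H}H^n$. The competitor picks one space, such as a representation, and then a hypothesis from it for each task. A *shared predictor* from a class $\mathcal H$ corresponds to $\mathbb H=\{\{h\}:h\in\mathcal H\}$.

A *batch sequence* $B=(B_1,\dots,B_n)$ consists of $n$ finite, possibly empty lists of labelled examples. We write $|B|$ for the total number of examples. We write $L(B)$ for the smallest number of errors of any $f\in\mathcal F$, where $f_t$ is evaluated on $B_t$.

**Definition 1.** *A task tree has $n$ levels. Each node carries a finite, possibly empty tuple of inputs and has one outgoing edge for each labelling of that tuple. Each path is thus a batch sequence. The tree is shattered if $L(B)=0$ for every path $B$. The dimension $d(\mathcal F)$ is the supremum, over shattered trees, of the minimum of $|B|$ over paths.*

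For a family $\mathbb H$ we write $d_n$ for this dimension. For a shared predictor it is the *epoch dimension* $\mathrm{ED}_n(\mathcal H)$ introduced by Aberlé et al. (2026). They show that $\mathrm{ED}_1$ is the VC dimension and that

$$\min\{n,\mathrm{Ldim}(\mathcal H)\}\le \mathrm{ED}_n(\mathcal H)\le\min\{n\,\mathrm{VC}(\mathcal H),\mathrm{Ldim}(\mathcal H)\},\tag{1}$$

where $\mathrm{Ldim}$ is the Littlestone dimension. Below, $C$ denotes a universal constant whose value may change, and $\asymp$ denotes equality up to universal factors.

### 2.1. Leave-one-out learning across task boundaries

A *leave-one-out rule* makes a prediction $a_i\in[0,1]$ for each example $(x_i,y_i)$ of a batch sequence. It may use the earlier batches and everything in the current batch except $y_i$. It may not use later batches. Its loss is $\mathrm{LOO}(B)=\sum_i|a_i-y_i|$.

**Theorem 1.** *If $d=d(\mathcal F)<\infty$, there is a leave-one-out rule such that every batch sequence satisfies*

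$$\mathrm{LOO}(B)\le L(B)+C\left(\sqrt{d\,L(B)}+d\right).$$

Averaging the rule over all reorderings within the batches preserves this bound. We can therefore write it as $q_t(x;B_1,\dots,B_{t-1},B')$, where $B'$ holds the other examples of batch $t$ and the order within each list is irrelevant. Figure 1 turns it into a learning algorithm, which we call LOOAB (*leave-one-out across boundaries*). There, $S_t^r$ denotes the first $r$ examples of $S_t$.

> **Input:** model $\mathcal F$, sample size $m$
>
> **At any time point** $t=1,\dots,n$:
> - **receive** the dataset $S_t$
> - **compute** $Q_{t,r}=q_t(\,\cdot\,;S_1^r,\dots,S_{t-1}^r,S_t^{r-1})$ for all integers $m/2<r\le m$
> - **output** their average $\hat Q_t$

*Figure 1.* LOOAB algorithm

**Theorem 2.** *Let $d=d(\mathcal F)<\infty$. For all tasks and all $\delta\in(0,1)$, LOOAB satisfies with probability at least $1-\delta$*

$$\mathcal R_n\le C\left(\sqrt{\frac{L^*\,(d+\log\frac3\delta)}{m}}+\frac{d+\log\frac3\delta}{m}\right).$$

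The algorithm uses neither $L^*$ nor $\delta$. All proofs are in the supplementary material.

### 2.2. Connection to existing bounds

For a shared predictor from a finite class, $d\le\log_2|\mathcal H|$. Theorem 2 then recovers the $1/\sqrt{nm}$ rate of MTLAB, and improves it to $1/(nm)$ for noiseless tasks.

For infinite classes there are two standard options. Learning each task separately gives a bound with $n\,\mathrm{VC}(\mathcal H)$ in place of $d$. Running an online learner through all samples gives one with $\mathrm{Ldim}(\mathcal H)$. By (1), Theorem 2 is at least as good as both, and the gain is unbounded. For thresholds combined with all labellings of $v$ further points, $d=n+v$ (Aberlé et al., 2026), while the other two quantities are $n(v+1)$ and $\infty$.

### 2.3. LOOAB for lifelong learning

Suppose the tasks are drawn independently from an environment, and let $\mathcal E^*=\inf_{H\in\mathbb H}\mathbb E_D\inf_{h\in H}\mathrm{er}_D(h)$. Then $\mathbb E L^*\le n\mathcal E^*$. For $d_n\ge1$, integrating Theorem 2 and applying Jensen's inequality gives

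$$\mathbb E\,\frac1n\sum_{t=1}^n\mathrm{er}_t(\hat Q_t)\le\mathcal E^*+C\left(\sqrt{\frac{\mathcal E^*d_n}{nm}}+\frac{d_n}{nm}\right).$$

This statement concerns predictors adapted to their tasks. We do not extend the guarantee for one predictor on unseen tasks that is stated as Theorem 2 of Anonymous (n.d.). A rate of $1/\sqrt{nm}$ cannot hold there in general: if every task is a point mass, $m$ samples carry no more information than one.

## 3. Minimax bounds

We now show that Theorem 2 is optimal for each family separately. Let $V(n,m)$ be the infimum over learners of the supremum over task sequences of $\mathbb E\mathcal R_n/n$. Define $V(n,m,\tau)$ in the same way, but using only sequences with $L^*\le\tau n$.

An input is *neutral* if all hypotheses in $\bigcup\mathbb H$ agree on it. Adding such an input does not change $d_n$.

**Theorem 3.** *For every family $\mathbb H$ and all $n,m\ge1$,*

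$$V(n,m)\asymp\min\left\{1,\sqrt{\frac{d_n}{nm}}\right\}.$$

*If there is a neutral input, then also for every $\tau\in[0,\frac12]$,*

$$V(n,m,\tau)\asymp\min\left\{1,\sqrt{\frac{\tau d_n}{nm}}+\frac{d_n}{nm}\right\}.$$

Thus the minimax regret is always that of a single task of dimension $d_n/n$. To describe its limit, let $\rho$ be the largest $k$ such that $\mathbb H$ shatters trees of every depth with exactly $k$ inputs at each node.

**Theorem 4.** *Let $d_1<\infty$. Then $d_n-\rho n$ is nonnegative and bounded in $n$. Consequently,*

$$\liminf_{n\to\infty}V(n,m)\asymp\limsup_{n\to\infty}V(n,m)\asymp\min\{1,\sqrt{\rho/m}\}.$$

*Moreover, $\rho=0$ if and only if $\mathbb H$ describes a shared predictor from a class of finite Littlestone dimension.*

This gives the exact scope of the effect observed for MTLAB. Outside this case, no algorithm has vanishing worst-case average regret with a bounded number of samples per task.

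## 4. Conclusion

We characterized the minimax regret of online multi-task classification in terms of the number of tasks, their size, the noise level and the family of hypothesis spaces. The characterization is statistical: LOOAB is improper, uses the horizon $n$, and is not computationally efficient. Sharp rates for other losses and for unequal sample sizes remain open.

## References

Aberlé, C., Quinn, E., and Saday, A. Look buddy, it's transient, shifting like water: Learning dimensions for punctuated equilibria. arXiv:2611.39238, 2026.

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

Alon, Y., Hanneke, S., Moran, S., and Shalit, U. On the ERM principle in meta-learning. arXiv:2411.17898, 2024.

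Alquier, P., Mai, T. T., and Pontil, M. Regret bounds for lifelong learning. *AISTATS*, 2017.

Anonymous. Tasks without borders: A new approach to online multi-task learning. Manuscript, n.d.

Baxter, J. A model of inductive bias learning. *JAIR*, 2000.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

Chase, H. and Freitag, J. Model theory and combinatorics of banned sequences. arXiv:1801.07640, 2018.

Filmus, Y., Hanneke, S., Mehalel, I., and Moran, S. Optimal prediction using expert advice and randomized Littlestone dimension. *COLT*, 2023.

Gaillard, P. and Gerchinovitz, S. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

Guingona, V. and Hill, C. D. On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension. *Annals of Pure and Applied Logic*, 2015.

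Haussler, D., Littlestone, N., and Warmuth, M. K. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

Long, P. M. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 1999.

Mathiasen, M. E., Qian, J., and Zhivotovskiy, N. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

Pabbaraju, C. The optimal sample complexity of multiclass and list learning. Preprint, 2026.

Schapire, R. E. The strength of weak learnability. *Machine Learning*, 1990.

Smolensky, R. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 1997.

Wu, C., Grama, A., and Szpankowski, W. Online learning in dynamically changing environments. *COLT*, 2023.

---

# Supplementary material

## Related work

The closest work is that of Aberlé et al. (2026). They consider one noiseless concept and $T$ examples whose distribution changes at most $n-1$ times, without announcement. They prove a mistake bound of $O(\mathrm{ED}_n\log T)$ and a lower bound of $\Omega(\min\{T,\mathrm{ED}_n\})$. The tree dimension, its recursion, the small VC dimension of the labellings that retain high potential, and the random-path adversary appear there for a shared predictor. In our setting the boundaries are known. We add label noise, general relatedness models, and bounds that match without a logarithmic gap.

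Wu et al. (2023) bound the regret under $n$ input distributions by $O(\sqrt{nT\,\mathrm{VC}\log T})$ in a range of parameters. Their lower bounds concern particular classes. Trees of constant width go back to the op-rank of Guingona & Hill (2015), for which Chase & Freitag (2018) prove a Sauer–Shelah lemma. Bounded sample sizes with independent tasks are studied by Alon et al. (2024).

Our proofs also build on the following ideas.

- Lemma S1 is a weighted form of the one-inclusion bound of Haussler et al. (1994). It uses the polynomial argument of Smolensky (1997) and an edge count as in Pabbaraju (2026).
- Lemma S3 is a sequential analogue of a result of Long (1999).
- The experts in the proof of Theorem 1 combine label guessing (Ben-David et al., 2009) with three-stage boosting (Schapire, 1990). They are aggregated by chaining (Gaillard & Gerchinovitz, 2015; Alon et al., 2021), using the Prod update of Cesa-Bianchi et al. (2007).
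- The step from Theorem 1 to Theorem 2 adapts the suffix averaging of Aden-Ali et al. (2023) and Mathiasen et al. (2026).

## Examples

**Shared representations.** If $\mathbb H$ is finite and its spaces have VC dimension at most $v$, then

$$d_n\le3(nv+\log|\mathbb H|).\tag{2}$$

The average regret is $O(\sqrt{v/m}+\sqrt{\log|\mathbb H|/(nm)})$, so all $nm$ samples count towards choosing the representation.

**Unknown task clusters.** If $\mathbb H$ consists of the nonempty subsets of $\mathcal H$ with at most $G$ elements, then

$$d_n\le3(G\,\mathrm{ED}_n(\mathcal H)+n\log G).\tag{3}$$

LOOAB competes with the best split of the tasks into $G$ groups, without being given distances between tasks.

**Linear predictors.** Consider a shared affine halfspace on $\mathbb Q^p$. The classifiers $\mathbb I[\sum_jx_j/\theta_j\ge1]$ with $\theta\in(0,1)^p$ allow independent binary searches on the $p$ axes, so $np\le d_n\le n(p+1)$. Hence $V(n,m)\asymp\min\{1,\sqrt{p/m}\}$ for every $n$. In the worst case, online transfer gains only a constant factor. With all datasets available at once, pooled empirical risk minimization would achieve $O(\sqrt{p/(nm)})$.

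## Proofs

### Combinatorial tools

An *edge* of $U\subseteq\{0,1\}^k$ is a pair of its points that differ in exactly one coordinate.

**Lemma S1.** *Let $U\subseteq\{0,1\}^k$ and $c:U\to\{0,1,2,\dots\}$. Suppose that, for every $j\ge0$, the set $\{y\in U:c(y)\le j\}$ shatters no set of more than $j$ coordinates. Then:*

*(a) $\sum_{y\in U}\alpha^{c(y)}\le(1+\alpha)^k$ for every $\alpha\in(0,1]$.*

*(b) Each edge of $U$ can be assigned to one of its endpoints so that every $y$ receives at most $c(y)$ edges.*

*Proof.* If $W\subseteq\{0,1\}^k$ shatters no set of more than $j$ coordinates, then the monomials $\prod_{i\in J}y_i$ with $|J|\le j$ span $\mathbb R^W$. Indeed, for $|J|>j$ some pattern on $J$ is missing from $W$. Its indicator polynomial vanishes on $W$, which expresses the monomial of $J$ through monomials of lower degree.

List $U$ as $y^1,y^2,\dots$ in order of increasing $c$. Choose sets $J_r$ with $|J_r|\le c(y^r)$ such that the monomials of $J_1,\dots,J_r$ are linearly independent on $\{y^1,\dots,y^r\}$. This is possible by induction. The first $r-1$ monomials remain independent on the larger set, and those of degree at most $c(y^r)$ span all functions on it. The sets $J_r$ are distinct, which proves (a).

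Let $e_i$ be the number of edges in direction $i$. Deleting coordinate $i$ maps $U$ onto $|U|-e_i$ points. By linear independence, at most $|U|-e_i$ of the sets $J_r$ avoid $i$. Hence

$$\sum_ie_i\le\sum_r|J_r|\le\sum_{y\in U}c(y).$$

The assumption passes to all subsets of $U$, and so does this inequality. It is Hall's condition for matching the edges to $c(y)$ copies of each point $y$, which proves (b). □

For $\lambda\in\{5,\infty\}$, with $\infty\cdot0=0$, define potentials by $\Phi_n(B)=-\lambda L(B)$ and

$$\Phi_{t-1}(B_{<t})=\sup_{k\ge0,\ x\in\mathcal X^k}\Big\{k+\min_{y\in\{0,1\}^k}\Phi_t\big(B_{<t},(x,y)\big)\Big\}.$$

Unfolding the recursion gives

$$\Phi_0=\sup_{\text{trees}}\ \min_{\text{paths }B}\big(|B|-\lambda L(B)\big).\tag{4}$$

By backward induction, deleting examples from the argument cannot decrease $\Phi_t$. Taking $k=0$ then shows that $\Phi_t(B_{\le t})\le\Phi_{t-1}(B_{<t})$.

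Fix a history $B_{<t}$ with finite potential $\Phi$, and fix inputs $x$. Define the *drop*

$$c(y)=\Phi-\Phi_t\big(B_{<t},(x,y)\big)$$

on the set $U$ of labellings for which it is finite. If $\{c\le j\}$ shatters $J$, then by deletion every labelling of the subtuple $x_J$ has potential at least $\Phi-j$. The recursion gives $\Phi\ge|J|+\Phi-j$, so $|J|\le j$. Thus Lemma S1 applies to the drops.

A *code* $P$ specifies a probability distribution on the labellings of a batch, given its inputs and the earlier batches. We write $P(B)$ for the product of these probabilities along $B$.

**Lemma S2.** *For every $\alpha\in(0,1]$ there is a code with $P_\alpha(B)\ge\alpha^d(1+\alpha)^{-|B|}$ whenever $L(B)=0$.*

*Proof.* Take $\lambda=\infty$, so that $\Phi_0=d$ by (4). After a history of finite potential, Lemma S1(a) lets us give each $y\in U$ probability at least $\alpha^{c(y)}(1+\alpha)^{-k}$. After other histories, use any distribution. If $L(B)=0$, the potentials along $B$ decrease from $d$ to $0$, so the drops sum to $d$. □

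The numbers $2^{-|B|}$ sum to one over the paths of any task tree. Therefore:

$$\text{under any distribution on paths, some path }B\text{ has probability at most }2^{-|B|}.\tag{5}$$

**Lemma S3.** *There is a leave-one-out rule $\mathsf A$ with binary predictions that makes at most $5(d+L(B))$ mistakes on every $B$.*

*Proof.* Take $\lambda=5$ and fix a tree. Generate a random path as follows. At each node, draw hidden labels from $P_{1/8}$, given the earlier inputs and hidden labels. Flip each label independently with probability $1/9$, and follow the resulting edge.

By Lemma S2, a path $B$ has probability at least $8^{-d-L(B)}(8/9)^{2|B|}$. By (5), some path satisfies $(128/81)^{|B|}\le8^{d+L(B)}$. Since $(128/81)^5>8$, this path has $|B|\le5(d+L(B))$. Hence $\Phi_0\le5d$.

All potentials are now finite, so $U$ is the whole cube. Assign its edges by Lemma S1(b). For an example $i$, the other labels of its batch determine an edge. Predict according to the endpoint to which this edge is not assigned. The number of mistakes in a batch is at most its drop, and the drops sum to $\Phi_0+5L(B)$. □

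We will run $\mathsf A$ on subsamples. For a set $I$ of examples with labels $z$, let $\mathsf A_i(I,z)$ be the prediction for $i$ when $\mathsf A$ is run on the subsequence $I\cup\{i\}$. It depends neither on $z_i$ nor on whether $i\in I$.

Fix $f\in\mathcal F$ and let $\phi_i$ be the label that it gives to example $i$. If $I$ contains each $i$ independently with probability $\omega_i$, then

$$\mathbb E\sum_i\omega_i\,\mathbb I[\mathsf A_i(I,z)\ne z_i]\le5\Big(d+\sum_{i:\,z_i\ne\phi_i}\omega_i\Big).\tag{6}$$

Indeed, the left side is the expected number of mistakes of $\mathsf A$ on the subsequence $I$.

### Proof of Theorem 1

If $d=0$, then $\mathcal F$ has a single element and we predict with it. Let $d\ge1$. Fix $B$, let $\phi$ be the labels given by a best $f\in\mathcal F$, and put $L=L(B)$. Call example $i$ *clean* if $\phi_i=y_i$, and *noisy* otherwise.

Give each example independent uniform marks $u_i,v_i,w_i\in[0,1]$. Define the *test set* $T=\{i:u_i>\frac12,\ v_i>\frac12\}$. We construct a procedure that, at the start of a batch, sees its inputs, its marks and its labels outside $T$. It then predicts the test labels one at a time, and sees each label after predicting it.

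Let $\hat y_i\in[0,1]$ be its predictions and $\hat\ell=\sum_{i\in T}|\hat y_i-y_i|$ its loss. Then $a_i=\mathbb E[\hat y_i\mid i\in T]$ is a leave-one-out rule, and

$$\mathrm{LOO}(B)=4\,\mathbb E\hat\ell.\tag{7}$$

All expectations in this proof are over the marks. The number $L_T$ of noisy test examples has mean $L/4$.

**Step 1: experts.** Fix an integer $j\ge1$. For $k=0,\dots,j-1$, put

$$\eta_k=2^{k-j}\le\tfrac12,\qquad p_k=\eta_k^2,\qquad K=d+p_0L.$$

The quantity $K$ is used only in the analysis. Define a baseline $b_i=\mathsf A_i(\{l:u_l\le p_0\},y)$, with error set $W=\{i:b_i\ne y_i\}$. An *expert of level $k$* proceeds as follows.

1. It guesses labels $\sigma$ on $I=\{i\in W:v_i\le p_k\}$ and computes
$$b_i'=\mathsf A_i\big(\{l:v_l\le p_0\}\cup\{l\in I:\sigma_l=y_l\},\,y\big).$$
2. With $W'=\{i:b_i\ne b_i'\}$, it guesses labels $\sigma'$ on $I'=\{i\in W':w_i\le p_k\}$ and computes $b_i''=\mathsf A_i(I',\sigma')$.
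3. It predicts the majority of $b_i,b_i',b_i''$.

These steps can be carried out batch by batch, and they use no true label from $T$. We put a prior on experts by drawing $\sigma$ and $\sigma'$, batch by batch, from two copies of the code $P_{4^{-k}}$.

The *correct expert* is the one whose guesses all agree with $\phi$. Let $g^k$ be its predictions, $\pi_k$ its prior probability, and $M_k$ its number of mistakes on clean test examples. We claim that

$$\mathbb E|W|\le\frac{5K}{p_0},\qquad \mathbb EM_k\le\frac{10K}{p_k},\qquad \mathbb E\log\frac1{\pi_k}\le(3k+15)K.\tag{8}$$

The first bound is (6). Given $u$, the training set of $b'$ contains each clean example of $W$ with probability $p_k$ and every other example with probability $p_0$, independently. So (6) gives

$$\mathbb E\,\#\{\text{clean }i\in W:b_i'\ne y_i\}\le\frac{5K}{p_k},\qquad \mathbb E\,\#\{i:b_i'\ne y_i\}\le\frac{5K}{p_0}.$$

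In particular, $\mathbb E|W'|\le10K/p_0$. Applying (6) once more, conditionally on $u$ and $v$, gives

$$\mathbb E\,\#\{i\in W':b_i''\ne\phi_i\}\le 5d/p_k.$$

The majority errs on a clean example only if both $b$ and $b'$ err, or if the example lies in $W'$ and $b''$ errs. This proves the second bound in (8).

Finally, Lemma S2 gives $\log(1/\pi_k)\le2dk\log4+4^{-k}(|I|+|I'|)$. Since $\mathbb E(|I|+|I'|)\le15Kp_k/p_0=15K4^k$, the third bound follows.

**Step 2: chaining.** Regard $g^{-1}=b$ as the only expert of level $-1$, with $\pi_{-1}=1$, and define $M_{-1}$ accordingly. A *$k$-link* is a pair of experts of levels $k$ and $k-1$. Its prior is half the product of their priors, and its value $\Delta_i\in\{-1,0,1\}$ is the difference of their predictions. We add a null link $\Delta\equiv0$ with prior $\frac12$.

At test example $i$, give each $k$-link the weight

$$\text{prior}\times\prod_{l\in T,\ l<i}(1-\eta_ks_l\Delta_l),$$

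and let $\bar\Delta_i^k$ be the weighted mean of $\Delta_i$. This mean can be computed online, because the guesses for later batches sum out.

Predict $z_i=b_i+\sum_{k=0}^{j-1}\bar\Delta_i^k$, clipped to $[0,1]$. After seeing $y_i$, let $s_i\in[-1,1]$ be a subgradient at $z_i$ of the convex function

$$\psi_i(z)=\max\{0,(1-2y_i)(z-y_i)\}.$$

This function bounds the loss of the clipped prediction from above, and equals the loss for $z\in\{0,1\}$. Denote the total test loss of this procedure by $\ell_j$.

At example $i$, the total weight of the $k$-links is multiplied by $1-\eta_ks_i\bar\Delta_i^k$. Compare the final total weight with the weight of one link of prior $\pi$. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le\frac12$, we get

$$\sum_{i\in T}s_i(\bar\Delta_i^k-\Delta_i)\le\frac{\log(1/\pi)}{\eta_k}+\eta_k\sum_{i\in T}\Delta_i^2.\tag{9}$$

Step 1 does not control the number $N_k$ of noisy test examples on which $g^k$ differs from $\phi$. On those examples, however, $g^k$ is correct, so its test loss is $L_T+M_k-N_k$. We therefore stop the chain as soon as an expert is at least as good as $f$.

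Let $\kappa$ be the first $k\in\{-1,\dots,j-1\}$ with $N_k\ge M_k$, or $\kappa=j-1$ if there is none. Apply (9) to the link $g^k-g^{k-1}$ for $0\le k\le\kappa$, and to the null link for $k>\kappa$. The left sides sum to $\sum_{i\in T}s_i(z_i-g_i^\kappa)$. By convexity of $\psi_i$,

$$\ell_j\le L_T+M_\kappa-N_\kappa+\sum_{k=0}^{\kappa}\eta_k(M_k+N_k+M_{k-1}+N_{k-1})+\sum_{k=0}^{j-1}\frac1{\eta_k}\log\frac2{\pi_k\pi_{k-1}}.$$

For $k<\kappa$ we have $N_k\le M_k$. With $\eta_{-1}=0$, the choice of $\kappa$ also gives

$$M_\kappa-N_\kappa+\eta_\kappa N_\kappa=(1-\eta_\kappa)(M_\kappa-N_\kappa)+\eta_\kappa M_\kappa\le M_{j-1}+\eta_\kappa M_\kappa.$$

This eliminates all the $N_k$:

$$\ell_j\le L_T+M_{j-1}+\sum_{k=0}^{j-1}\left(2\eta_k(M_k+M_{k-1})+\frac1{\eta_k}\log\frac2{\pi_k\pi_{k-1}}\right).$$

By (8), $\mathbb E(M_k+M_{k-1})\le50K/\eta_k^2$ and $\mathbb EM_{j-1}\le40K$. Therefore

$$\mathbb E\ell_j\le\frac L4+40K+2^jK\sum_{k\ge0}\frac{131+6k}{2^k}\le\frac L4+300\,(2^jd+2^{-j}L).\tag{10}$$

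**Step 3: choosing $j$.** Run the procedures for all $j\ge1$ with the same marks, and combine them in phases $r=0,1,\dots$. Phase $r$ restarts exponential weights with rate $\eta=2^{-r}$ and prior proportional to $2^{-|j-r|}$, and predicts the weighted mean. It ends once its own loss reaches $4^r$. This is the final procedure, whose total loss is $\hat\ell$.

Write $\hat\ell^{(r)}$ and $\ell_j^{(r)}$ for the losses within phase $r$. Comparing the total weight with the weight of procedure $j$ gives

$$(1-e^{-\eta})\hat\ell^{(r)}\le\eta\,\ell_j^{(r)}+\log(3\cdot2^{|j-r|}).$$

As $1-e^{-\eta}\ge\eta-\eta^2/2$ and $\hat\ell^{(r)}\le4^r+1$, it follows that $\hat\ell^{(r)}-\ell_j^{(r)}\le2^r(3+|j-r|)$.

The phases $r\le j$ contribute at most $8\cdot2^j$ in total. A phase $r>j$ contributes at most $2\cdot2^{-j}4^r$. If the last phase is $R>j$, then $\hat\ell\ge4^{R-1}$, so these later phases contribute at most $11\cdot2^{-j}\hat\ell$. With (10), we obtain for every $j\ge1$

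$$(1-11\cdot2^{-j})\,\mathbb E\hat\ell\le\frac L4+308\,(2^jd+2^{-j}L).$$

Take the smallest $j\ge5$ with $2^j\ge\sqrt{L/d}$. Then $2^{-j}L\le\sqrt{dL}$ and $2^jd\le32d+2\sqrt{dL}$. The theorem follows from (7) and the inequality $(1-x)^{-1}\le1+2x$ for $0\le x\le\frac12$. □

### Proof of Theorem 2

Put $\beta=\log(3/\delta)$ and fix $\theta\in(0,1]$. Consider finitely many adapted variables $\xi_i\in[0,1]$ with conditional means $\mu_i$. Each of the following holds with probability at least $1-\delta/3$:

$$\sum_i\xi_i\le(1+\theta)\sum_i\mu_i+\frac\beta\theta,\qquad \sum_i\mu_i\le(1+\theta)\Big(\sum_i\xi_i+\frac\beta\theta\Big).\tag{11}$$

To see this, apply Markov's inequality to the supermartingales $\exp\sum_i(\pm\theta\xi_i-(e^{\pm\theta}-1)\mu_i)$. Then use $e^\theta-1\le\theta(1+\theta)$ and $1-e^{-\theta}\ge\theta/(1+\theta)$.

Below, $r$ ranges over the $m'=\lceil m/2\rceil$ integers in $(m/2,m]$, so $\sum_r1/r\le1$. Let $(x_{t,r},y_{t,r})$ be the $r$-th example of $S_t$. Put $\xi_{t,r}=|Q_{t,r}(x_{t,r})-y_{t,r}|$ and $S^r=(S_1^r,\dots,S_n^r)$.

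First reveal the examples in their natural order. The conditional mean of $\xi_{t,r}$ is $\mathrm{er}_t(Q_{t,r})$, so (11) gives

$$m'\sum_t\mathrm{er}_t(\hat Q_t)\le(1+\theta)\Big(\sum_{t,r}\xi_{t,r}+\frac\beta\theta\Big).\tag{12}$$

Next use a different filtration. Reveal every $S_t$ as a multiset. Then, for $r=m,m-1,\dots$, reveal the $r$-th example of each task in turn. Just before example $(t,r)$ is revealed, all the multisets $S_1^r,\dots,S_n^r$ are known, and this example is uniform in $S_t^r$.

By the symmetry of $q_t$, the variables $\xi_{t,r}$ are adapted to this filtration. For fixed $r$, their conditional means sum to $\mathrm{LOO}(S^r)/r$. Hence (11) gives

$$\sum_{t,r}\xi_{t,r}\le(1+\theta)\sum_r\frac{\mathrm{LOO}(S^r)}r+\frac\beta\theta.\tag{13}$$

Fix $f\in\mathcal F$ with $\Lambda:=\sum_t\mathrm{er}_t(f_t)\le L^*+1/m$, and let $L_r$ be its number of errors on $S^r$. Theorem 1 implies $\mathrm{LOO}(S^r)\le(1+\theta)L_r+Cd/\theta$.

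The sum $\sum_rL_r/r$ has mean $m'\Lambda$. It is a sum of independent error indicators with coefficients in $[0,1]$. A third use of (11) gives

$$\sum_r\frac{L_r}r\le(1+\theta)m'\Lambda+\frac\beta\theta.\tag{14}$$

With probability at least $1-\delta$, all of (12)–(14) hold. In that case

$$\sum_t\mathrm{er}_t(\hat Q_t)\le(1+\theta)^4\Lambda+\frac{C(d+\beta)}{\theta m}.$$

Choosing $\theta=\min\{1,\sqrt{(d+\beta)/(m\Lambda)}\}$ completes the proof. □

### Proof of Theorem 3

If $d_n=0$, there is only one competitor and both minimax values are zero. Otherwise the upper bounds follow by integrating Theorem 2 and from $\mathcal R_n\le n$.

For the lower bounds, note that $d_n$ is nondecreasing and that $d_{a+b}\le d_a+d_b$. Indeed, in a shattered tree one can pass the first $a$ levels with at most $d_a$ examples, and then the remaining $b$ levels with at most $d_b$. Hence $N=d_{\lceil n/2\rceil}$ is at least $d_n/2$. If it is infinite, take $N=nm$ instead.

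Choose a shattered tree with $\lceil n/2\rceil$ levels whose paths all have at least $N$ examples. Cut every path after its $N$-th example.

Assume first that there is a neutral input. Let $\mu>0$ and $\varepsilon\in(0,1]$ satisfy

$$N\mu\le n/2,\qquad m\mu\varepsilon^2\le1/2.$$

Draw a path by choosing all labels with fair coins. For each visited node with $k\ge1$ inputs, create $s=\lceil k\mu\rceil$ identical consecutive tasks. They put mass $\mu/s$ on each input $x$ of the node, and give it its path label $\sigma_x$ with probability $(1+\varepsilon)/2$. The remaining mass goes to the neutral input, with the label on which all hypotheses agree.

This creates at most $\lceil n/2\rceil+N\mu<n+1$ tasks. Pad the sequence to length $n$ with tasks supported on the neutral example. Because the tree is shattered, one space $H\in\mathbb H$ contains a Bayes classifier for every task. Thus $L^*=N\mu(1-\varepsilon)/2$. Each input $x$ of a node contributes $\varepsilon(\mu/s)|\hat Q_t(x)-\sigma_x|$ to the regret in each task of that node, and all other contributions are nonnegative.

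Condition on the path before the node and on the node's other labels. Up to the node's last task, the data depends on $\sigma_x$ only through $sm$ examples. The Hellinger affinity between their two possible laws $P_0,P_1$ is

$$\sum\sqrt{P_0P_1}=\Big(1-\frac\mu s\big(1-\sqrt{1-\varepsilon^2}\big)\Big)^{sm}\ge1-m\mu\varepsilon^2\ge\frac12.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E|\hat Q_t(x)-\sigma_x|\ge\frac12\sum\min\{P_0,P_1\}\ge\frac14\Big(\sum\sqrt{P_0P_1}\Big)^2\ge\frac1{16}.$$

Summing gives $\mathbb E\mathcal R_n\ge N\mu\varepsilon/16$. The same bound therefore holds for some fixed path. We use two choices of parameters.

- With $\varepsilon=1$ and $\mu=\min\{\frac1{2m},\frac n{2N}\}$, we have $L^*=0$ and regret at least $\frac1{32}\min\{N/m,n\}$.
- If $\tau n\ge N/m$, take $\mu=\tau n/N$ and $\varepsilon^2=N/(2m\tau n)$. Then $L^*\le\tau n$ and the regret is at least $\frac1{16}\sqrt{\tau nN/(2m)}$.

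If $\tau n<N/m$, then $\sqrt{\tau nN/m}\le N/m$, so the first choice suffices. This proves the lower bound on $V(n,m,\tau)$.

Without a neutral input, replace the neutral example by an arbitrary input with a fair-coin label. The new samples can be simulated from the old ones, and the contributions above are unchanged. Taking $\tau=\frac12$ proves the lower bound on $V(n,m)$. □

### Proof of Theorem 4

By definition, $d_n\ge\rho n$. Choose $r$ such that no tree of depth $r$ with $\rho+1$ inputs per node is shattered. Call a node *wide* if it carries more than $\rho$ inputs.

Suppose every path of a shattered tree contained at least $r$ wide nodes. Starting at the root, skip each node that is not wide by passing to any child. At a wide node, keep $\rho+1$ inputs and one child for each of their labellings. Stop after $r$ wide nodes. The result is a shattered tree of the excluded kind.

So some path has fewer than $r$ wide nodes. Since every node carries at most $d_1$ inputs, $d_n\le\rho n+rd_1$. The statement about limits now follows from Theorem 3.

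It also follows that $\rho=0$ exactly when $d_n$ is bounded. If some $H\in\mathbb H$ contains two hypotheses that differ at $x$, then placing $x$ at every node shows $d_n\ge n$. Otherwise $\mathbb H$ describes a shared predictor, and by (1) $d_n$ is bounded exactly when the Littlestone dimension is finite. □

### Proof of (2) and (3)

Suppose that a mixture of codes gives probability at least $e^{-a}(4/5)^{|B|}$ to every $B$ with $L(B)=0$. Then (5) implies $d_n\le a/\log(8/5)$.

For (2), choose $H\in\mathbb H$ uniformly and use the code $P_{1/4}$ of the model $H^n$, whose dimension is at most $nv$. This gives $a=\log|\mathbb H|+nv\log4$.

For (3), choose one of the $G^n$ assignments of tasks to groups uniformly. For each group, use a separate code $P_{1/4}$ of the shared-predictor model, treating the batches of other groups as empty. This gives $a=n\log G+G\,\mathrm{ED}_n(\mathcal H)\log4$.

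Both claims follow because $\log4/\log(8/5)<3$. □
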